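# Age upon Decisions in Massive Internet of Things: From Linear to Iterated-Logarithmic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensors that share one server, each reporting to its own decision maker. The service times are i.i.d. and unbounded, with a moment generating function that is finite on an open set. The server can complete $b$ updates per decision on average. The average age of information of such a system is at least about $N/2$ mean service times. We determine how the minimum average *age upon decisions* (AuD) grows with $N$, over all causal policies that never abort a service, and over all causal policies if service is exponential.

1. With periodic decisions and controllable offsets, the minimum is $\Theta(N)$ for $b<1$ and $\Theta(\sqrt N)$ for $b=1$. For $b>1$ it is asymptotic to an explicit constant times the $\lfloor b\rfloor$-fold iterated logarithm of $N$.
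2. For non-integer $b>1$, this optimum needs no feedback. Open-loop first-come-first-served scheduling attains the same order, and we find its constant too.
3. For exponential service and periodic decisions, the capacity needed to keep the AuD bounded is $(1+o(1))\log^*N$ updates per decision.
4. For non-integer $b>1$, Poisson decisions attain the iterated-logarithmic order if they are announced $\eta\ln N$ in advance, with $\eta$ above an explicit threshold. Below the threshold, the AuD is polynomial in $N$, with an explicit exponent.

## I. Introduction

Many Internet of Things (IoT) applications read their data only when a controller acts or an estimate is requested. Age of information (AoI) [2] measures staleness at all times. Dong, Chen, Liu, Fan and Letaief [1] proposed to measure it only at the decision epochs, and called the result age upon decisions. They asked how updates and decisions should be scheduled, and whether each should be random or deterministic.

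For one sensor, they found that Poisson decisions see the average AoI, and that periodic decisions with a tuned offset do somewhat better. They recommended Poisson decisions when the offset cannot be controlled.

### A. Motivations

A single link hides most of the value of the offset. When $N$ sensors share a server, at most about $x$ of them can have been refreshed in the last $x$ service times. The average AoI is therefore at least about $N/2$ under every policy. AuD is not subject to this bound, since only the sensors that are about to be read must be fresh.

Its obstacle is of a different kind. An update sent just before a decision may be late, and the decision then uses data that is a whole period old. An earlier update insures against this event, but consumes capacity and delays the other sensors.

**Example 1.** Let $10^4$ sensors share an exponential server that can complete four updates per decision. With unannounced Poisson decisions, the average AuD is at least $5000$ mean service times. With staggered periodic decisions and one update per decision, it is $11.8$. With two suitably timed updates per decision, it is $4.3$ (Section IV-D). ∎

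We therefore pose the question of [1] for a shared server: *how small can the average AuD be, and what must be known about the decisions to achieve it?*

### B. Main Contributions

All results hold under the assumptions of Section III.

- **The scaling law.** For periodic decisions, we find the order of the minimum average AuD at every capacity $b$, and the leading constant at every $b\ne1$. Above $b=1$, each additional update per decision applies one more logarithm. The converse allows full feedback.
- **The cost of simple scheduling.** For non-integer $b>1$, we find the exact constant for open-loop first-come-first-served (FCFS) schedules. For exponential service and $b>1$, the design of [1], with one periodic update per decision, is asymptotically optimal in this class exactly when $b\le2\ln2$ (among non-integer $b$).
- **Random versus deterministic.** For non-integer $b>1$, we find the exact logarithmic notice above which Poisson decisions match periodic ones in order.

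### C. Organization

Section II reviews earlier work and Section III gives the model. Sections IV and V treat periodic and Poisson decisions, respectively. Section VI concludes. Proofs are in the Appendix.

## II. Related Work

The linear growth of AoI in shared systems is well known [3], [4]. The benefit of periodic arrivals for a single queue is studied in [2], [5], and random and periodic decisions are compared further in [6].

AuD also appears as query AoI [7] and effective AoI [9]. The closest single-source work is by Ildiz, Yavascan, Uysal and Kartal [8]. They solve the problem with feedback and bounded delays, when periodic queries are far enough apart to decouple. For many users, [9] and [10] design scheduling policies that exploit request information. We know of no earlier sublinear scaling law for the optimal AuD on a shared server.

Several ingredients are classical. The exponent $\gamma$ below is Kingman's [11], and it also governs logarithmic safety stocks in inventory theory [12]. Advance knowledge of demand is known to improve outage exponents [13], and logarithmic lookahead windows appear in admission control [14]. Towers of thresholds produce iterated logarithms in communication complexity [15]. Our main new step is Lemma 1, which converts contention for the server into a lower bound on how early deliveries must be. We apply it at each of $\lfloor b\rfloor$ time scales.

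## III. System Model

Sensor $i\in\{0,\dots,N-1\}$ reports to decision making unit (DMU) $i$ through a common server. The time unit is the mean service time. Each DMU decides at rate $1/P$, and

$$b=P/N$$

is the capacity per decision. At time $0$ the server is empty, and each DMU holds an update generated at time $0$.

- **A1.** The service times $S_1,S_2,\dots$ are i.i.d., positive and unbounded, with mean $1$. The set on which $\Lambda(\theta)=\ln\mathbb E e^{\theta S}$ is finite is open.
- **A2.** The decision epochs are independent of the service times.

A1 covers exponential, gamma, phase-type, geometric and folded-normal service.

**Definition 1 (Policy).** A policy switches the server on and off using the history $\mathcal F_t$. This consists of past actions and deliveries, private randomness, and the decision epochs known at time $t$. The $i$-th delivery occurs when the total on-time reaches $S_1+\dots+S_i$. At each delivery, the policy chooses the sensor and the generation time, which may be any time up to the present.

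This class is deliberately generous. It contains every non-preemptive discipline, with any feedback and any discarding of waiting updates. For exponential service it also contains preemption and processor sharing. Our lower bounds hold for the whole class. Our upper bounds use ordinary non-preemptive queues, in which an update is time-stamped when it joins the queue.

**Definition 2 (AuD).** Let $\tau_j$ list the decision epochs of all DMUs. The AuD $\Delta_j$ is $\tau_j$ minus the generation time of the freshest update delivered to the deciding DMU by time $\tau_j$. The average AuD is

$$\bar\Delta=\limsup_{H\to\infty}\frac bH\,\mathbb E\sum_{\tau_j\le H}\Delta_j .$$

Write $\ln_0N=N$ and $\ln_{i+1}N=\ln\ln_iN$. Let $\Sigma_n=S_1+\dots+S_n$ and $I(y)=\sup_\theta(\theta y-\Lambda(\theta))$.

Under A1, both $\Lambda'(\theta)$ and $\Lambda(\theta)/\theta$ increase continuously from $1$ to $\infty$ over the positive part of the domain. For $x>1$, let $\gamma(x)$ be the positive root of

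$$\Lambda(\gamma)=x\gamma .$$

For exponential service, $\gamma(x)=1-\rho_1$, where $\rho_1$ is the D/M/1 parameter of [1] at load $1/x$.

We use Cramér's theorem [16] in the form

$$\Pr\{\Sigma_n>y_nn\}=e^{-nI(y)+o(n)}\qquad(y_n\to y>1).\tag{1}$$

We also use the identity

$$I(y)=\gamma(x)(y-x)\quad\text{for }y=\Lambda'(\gamma(x))>x.\tag{2}$$

Except in Theorem 3, $b$ is fixed and $N\to\infty$. For $b\ge 1$ we put

$$k=\lfloor b\rfloor,\qquad f=k+1-b\in(0,1],\qquad L=\ln_kN .$$

## IV. Average AuD with Periodic Decisions

In this section, DMU $i$ decides at the times $\delta_i+qP$, $q=0,1,\dots$, and the offsets $\delta_i$ are design variables.

### A. AuD under General Policies

Let $\Delta_N^*$ be the infimum of $\bar\Delta$ over all offsets and policies.

**Theorem 1.** Under A1,

$$\Delta_N^*=\begin{cases}(1+o(1))\,bN\sum_{i\ge1}(1-ib)^+, & b<1,\\[4pt] \Theta(\sqrt N), & b=1,\\[4pt] (1+o(1))\,\dfrac{f}{\gamma(b/f)}\,\ln_kN, & b>1.\end{cases}$$

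The upper bounds are achieved with offsets $\delta_i=ib$ and non-preemptive priority service. If $b$ is not an integer, the generation times are fixed in advance and no feedback is used.

*Proof.* See Appendices A and B. ∎

We make three observations about the case $b>1$.

i) A good schedule sends updates about $\ln N,\ \ln\ln N,\dots$ time units before each decision. Each update makes it unlikely that the preceding one will be needed.

ii) The capacity suffices to give $k+1$ updates to a fraction $1-f$ of the decisions, whose AuD is then negligible. The remaining fraction $f$ determines the constant. Their last updates receive priority and have mean spacing $b/f$.

iii) For non-integer $b$, acknowledgments do not improve even the leading constant. For exponential service, neither does preemption.

The converse does not depend on periodicity. Call a decision *$W$-isolated* if $\tau_j\ge W$ and its DMU makes no other decision in $(\tau_j-W,\tau_j]$.

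**Proposition 1.** Assume A1, A2 and $b>1$. Consider any decision processes of total rate $1/b$ in which a fraction $1-o(1)$ of the decisions are $(N/\ln N)$-isolated. Every policy, even one that knows all decision epochs in advance, has

$$\bar\Delta\ge(1-o(1))\frac f{\gamma(b/f)}\ln_kN.$$

*Proof.* See Appendix A. ∎

### B. AuD of Open-Loop FCFS Systems

In an *open-loop FCFS schedule*, as in [1], the generation times and their sensors are independent of the service times. All updates are served in order of arrival, without idling. The schedule may be random or aperiodic. Let $\Delta_N^{\rm F}$ be the infimum of $\bar\Delta$ over such schedules and all offsets.

Define $\theta_2$ by $\Lambda'(\theta_2)=2$, and put $X_2=\Lambda(\theta_2)/\theta_2\in(1,2)$.

**Theorem 2.** Assume A1, and let $b>1$ be a non-integer. With $x=b-k+1$ and $X=\min\{x,X_2\}$,

$$\Delta_N^{\rm F}=(1+o(1))\frac{2-x}{(2-X)\gamma(X)}\,\ln_kN .$$

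*Proof.* See Appendix C. ∎

For exponential service, $X_2=2\ln2$. The constant is then $1/\gamma(x)$ for $x\le2\ln2$, and $(2-x)/(1-\ln2)$ otherwise.

The direct extension of [1] uses $\delta_i=ib$ and sends one update a time $\delta$ before each decision. For exponential service this is a D/M/1 queue, whose stationary system time is exponential with rate $\gamma=\gamma(b)$ [1, Prop. 1]. The AuD equals $\delta$ plus $P$ times the number of undelivered updates of the sensor. Hence

$$\bar\Delta=\delta+P\sum_{i\ge0}e^{-\gamma(\delta+iP)}=\delta+\frac{Pe^{-\gamma\delta}}{1-e^{-\gamma P}},\qquad 0\le\delta<P.\tag{3}$$

For $N=1$, this differs from the expression in [1, Thm. 3], which we do not use.

**Corollary 1.** For exponential service and non-integer $b>1$, the design (3) with its best offset is asymptotically optimal among open-loop FCFS schedules if and only if $b\le2\ln2$.

*Proof.* The minimum of (3) is asymptotic to $(\ln N)/\gamma(b)$. For $b>2$ this has the wrong order. For $b<2$, compare it with Theorem 2. The function $(2-X)\gamma(X)=2\gamma(X)-\Lambda(\gamma(X))$ has its unique maximum at $X=X_2$, which gives the claim. ∎

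### C. Capacity Needed for a Bounded AuD

Let $\log^*N$ be the least $i$ with $\ln_iN\le1$.

**Theorem 3.** Let service be exponential and $b=\beta\log^*N$, with $\beta>0$ fixed. If $\beta<1$, then $\Delta_N^*\to\infty$. If $\beta>1$, then $\Delta_N^{\rm F}=O(1)$.

*Proof.* See Appendix D. ∎

### D. Numerical Results

Take exponential service, $b=4$ and $\delta_i=4i$. Send two updates per decision, at times $\delta$ and $\delta+D$ before it, where $D\equiv2\pmod4$. The aggregate arrivals are then periodic with spacing $2$. The argument for (3), with $\gamma=\gamma(2)\approx0.7968$, gives

$$\bar\Delta=\delta+e^{-\gamma\delta}\,\frac{D+(P-D)e^{-\gamma D}}{1-e^{-\gamma P}} .$$

The table evaluates this formula and (3) at the best $\delta$. The first row is the bound of Appendix E.

| | $N=10^2$ | $N=10^4$ | $N=10^6$ |
|---|---|---|---|
| Unannounced Poisson decisions, any policy | $\ge50$ | $\ge5000$ | $\ge500000$ |
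| Periodic decisions, one update | 7.1 | 11.8 | 16.5 |
| Periodic decisions, two updates ($D=6,14,18$) | 3.8 | 4.3 | 4.8 |

## V. Average AuD with Random Decisions

Now let the DMUs decide according to independent Poisson processes of rate $1/P$. The policy learns each epoch a time $h$ before it occurs. Let $\Delta_N^{\rm P}(h)$ be the minimum average AuD.

For $b>1$, let $\gamma_{\rm P}$ be the positive root of $e^{\Lambda(\theta)}=1+b\theta$. For exponential service, $\gamma_{\rm P}=1-1/b$.

**Theorem 4.** Assume A1, and let $b>1$ be a non-integer.

1. Without notice, $\Delta_N^{\rm P}(0)\ge(1-o(1))N/2$.
2. If $0<\eta<1/\gamma_{\rm P}$, then $\Delta_N^{\rm P}(\eta\ln N)=N^{1-\eta\gamma_{\rm P}+o(1)}$.
3. If $\eta>1/\gamma_{\rm P}$, then $\Delta_N^{\rm P}(\eta\ln N)=\Theta(\ln_kN)$.

*Proof.* See Appendix E. ∎

The mean time between two decisions of a DMU is $bN$. A vanishing fraction of it, given as notice, is thus enough to recover the order achieved by periodic decisions.

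## VI. Conclusion

On a shared server with unbounded light-tailed service, AoI and AuD obey different scaling laws. AoI grows linearly with the number of sensors. With $b>1$ updates of capacity per scheduled decision, AuD grows as the $\lfloor b\rfloor$-fold iterated logarithm. For non-integer $b$, the order is the same for periodic decisions and for Poisson decisions with enough logarithmic notice. In this regime, what matters is whether decisions can be foreseen.

We have not determined the constant at $b=1$. Theorems 2 and 4 leave out integer $b$, and bounded or heavy-tailed service is not covered.

## Appendix

Below, $C$ and $c$ denote positive constants that do not depend on $N$.

### A. Proof of Proposition 1 and of the Lower Bounds in Theorem 1

Let $D(t)$ be the number of deliveries by time $t$. Every policy has two properties.

**(F1)** The variables $S_{D(t)+2},S_{D(t)+3},\dots$ are i.i.d., and independent of $\mathcal F_t$ and the decision epochs. If the first $n$ of them sum to more than $s$, then at most $n$ deliveries occur in $(t,t+s]$.

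**(F2)** $\mathbb E[D(t+s)-D(t)]\le s+C_0$, where $C_0=\mathbb ES^2$.

Property (F2) follows from (F1), Wald's identity, and Lorden's bound [17] that the mean overshoot of $\Sigma_n$ over any level is at most $\mathbb ES^2/\mathbb ES$.

In this appendix we include all decision epochs in $\mathcal F_0$. Fix $N$ and a policy with $\bar\Delta<\infty$. For marks $\xi_j$ attached to decisions, write

$$\langle\xi\rangle=\lim\frac bH\,\mathbb E\sum_{\tau_j\le H}\xi_j,\qquad d=\lim\frac bH\,\mathbb ED(H).$$

The limits are taken along one sequence $H\to\infty$ on which the finitely many averages used below converge. The *frequency* of an event is the average of its indicator. We have $\langle\Delta\rangle\le\bar\Delta$, and $d\le b$ by (F2).

Let $\ell_j(M)$ be $\tau_j$ minus the time of the *first* delivery to the deciding DMU in $(\tau_j-M,\tau_j]$. If there is no such delivery, put $\ell_j(M)=0$. In that case $\Delta_j\ge M$, provided $\tau_j\ge M$.

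**Lemma 1.** Let $n\ge1$, $0<s\le M\le W$, and $\pi=\Pr\{\Sigma_n>s\}$. Then

$$\big\langle(s-\ell(M))^+\,\mathbf 1\{W\text{-isolated}\}\big\rangle\le bn+\frac{s\bar\Delta}{M\pi}.$$

*Proof.* Let $K(t)$ count the isolated decisions with $\tau_j\in(t,t+s]$ whose DMU has had no delivery in $(\tau_j-M,t]$. This count is $\mathcal F_t$-measurable. The counted decisions belong to different DMUs, because $s\le W$.

By (F1), with conditional probability at least $\pi$, at most $n$ deliveries occur in $(t,t+s]$. At least $K(t)-n$ of the counted decisions then have AuD at least $M$. Therefore

$$\mathbb EK(t)\le n+\frac1{M\pi}\,\mathbb E\sum_{t<\tau_j\le t+s}\Delta_j .$$

An isolated decision $j$ is counted exactly when $t\in[\tau_j-s,\tau_j-\ell_j(M))$, a set of length $(s-\ell_j(M))^+$. Integrate over $t\in[0,H]$, multiply by $b/H$, and take the limit. ∎

**Proof of Proposition 1.** We may assume $\bar\Delta\le CL$. Fix a small $\varepsilon>0$, and set $y_0=2b/\varepsilon$ and $W=M_1=N/\ln N$. For $i<k$, define

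$$n_i=\Big\lfloor\frac{\ln M_i}{2I(y_0)}\Big\rfloor,\qquad s_i=y_0n_i,\qquad M_{i+1}=s_i/2 .$$

Then $\ln M_i\sim\ln_iN$, so $\bar\Delta=O(\ln M_i)$ for every $i\le k$.

By (1), $\Pr\{\Sigma_{n_i}>s_i\}=M_i^{-1/2+o(1)}$. The last term of Lemma 1, applied with $(n_i,s_i,M_i)$, is therefore $o(1)$. It follows that the isolated decisions with $\ell_j(M_i)\le s_i/2$ have frequency at most $2b/y_0+o(1)=\varepsilon+o(1)$. Every other isolated decision has a delivery in $(\tau_j-M_i,\tau_j-M_{i+1})$.

Put $M=M_k$. Decisions with no delivery in $(\tau_j-M,\tau_j]$ have frequency at most $\bar\Delta/M=o(1)$. Call an isolated decision *critical* if it has exactly one delivery there, and let $g$ be the frequency of critical decisions.

The windows $(\tau_j-M_1,\tau_j]$ of the isolated decisions of one DMU are disjoint. Counting the deliveries in them gives

$$d\ge(k-1)+(2-g)-k\varepsilon-o(1).\tag{4}$$

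Since $d\le b$, we obtain $g\ge f-k\varepsilon-o(1)$.

A critical decision has $\Delta_j\ge\ell_j(M)\ge s-(s-\ell_j(M))^+$ for every $s$. For $y>1$, choose

$$n=\lfloor(1-\varepsilon)L/I(y)\rfloor,\qquad s=yn.\tag{5}$$

Then $M\pi=e^{\varepsilon L+o(L)}$ by (1), and Lemma 1 yields

$$\bar\Delta\ge gs-bn-o(1)\ge n\big((f-k\varepsilon)y-b-o(1)\big).$$

Take $y=\Lambda'(\gamma(b/f))$. By (2), $(fy-b)/I(y)=f/\gamma(b/f)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the proposition. ∎

This also gives the lower bound of Theorem 1 for $b>1$.

**The case $b=1$.** Apply Lemma 1 with $s=M=W=N$ and $n=N-\lceil\sqrt N\rceil$. The central limit theorem gives $\pi\ge c$. Hence

$$\langle\ell(N)\rangle\ge\sqrt N-\bar\Delta/c.$$

The windows $(\tau_j-N,\tau_j]$ contain at most one delivery on average. So windows with two or more deliveries are no more frequent than empty windows, whose frequency is at most $\bar\Delta/N$. In windows with at most one delivery, $\ell_j\le\Delta_j$. In the others, $\ell_j\le N$. Thus $\langle\ell(N)\rangle\le2\bar\Delta$, and $\bar\Delta\ge\sqrt N/(2+1/c)$.

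**The case $b<1$.** A delivery lies in at most $i$ of its DMU's windows $(\tau_j-iP,\tau_j]$. These windows are therefore empty with frequency at least $1-ib$. The AuD is at least $P$ times the number of $i\ge1$ for which the window is empty. Hence $\bar\Delta\ge P\sum_{i\ge1}(1-ib)^+$. ∎

### B. Proof of the Upper Bounds in Theorem 1

The server is now non-preemptive and never idles while an update is present. It uses static priorities, with FCFS order within each class. Arrivals are admitted before a simultaneous service start. We write $T$ for the system time of an update.

**Lemma 2.** Let $\theta>0$ with $\Lambda(\theta)<\infty$.

(a) For fixed $t,x,n$, the probability that the server is busy throughout $(t,t+x)$ and starts at most $n$ services in $[t,t+x)$ is at most $C_\theta e^{n\Lambda(\theta)-\theta x}$.

(b) Let $\mathcal U$ consist of the highest one or more classes. Suppose at most $A(u,v)$ of its updates are generated in $[u,v]$, where $A$ is independent of the service times. For an update of $\mathcal U$ admitted at a fixed time $t$,

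$$\Pr\{T>a\}\le C_\theta\sum_{m\ge0}\mathbb E\,e^{\Lambda(\theta)A(t-m-1,\,t+a)-\theta(m+a)} .$$

If $\mathcal U$ is a single class, $A(t-m-1,t)$ may be used instead.

(c) If $A(u,v)\le(v-u)/X+C$ with $X>1$, then $\Pr\{T>a\}\le C'e^{-ca}$. For a single class, $c$ may be any positive number below $\gamma(X)$.

*Proof.* (a) Let $Z$ be the residual at time $t$ of a service started before $t$, or $0$ if there is none. The expected number of starts in a unit interval is bounded, by (F2). Each service time is independent of its starting time. Hence

$$\mathbb Ee^{\theta Z}\le1+C\sum_{m\ge0}e^{\Lambda(\theta)-\theta m}<\infty .$$

On the stated event, $Z$ plus the next $\lfloor n\rfloor$ service times is at least $x$. These service times are independent of $Z$, so Markov's inequality applies.

(b) Condition on $A$. Let $t'\le t$ be the last arrival epoch of $\mathcal U$ just before which no update of $\mathcal U$ is present. Put $m=\lfloor t-t'\rfloor$. If $T>a$, the server is busy throughout $(t-m,t+a)$. In this interval it starts only updates of $\mathcal U$ generated at or after $t'$. For a single class, these were generated by time $t$. Apply (a) and sum over $m$.

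(c) Use (b) with $\theta<\gamma(X)$, so that $\Lambda(\theta)<\theta X$. ∎

The *lead* of an update is the time from its generation to the decision for which it is intended.

**Lemma 3.** Suppose a decision has updates with leads $\alpha_1,\dots,\alpha_r$ and system times $T_1,\dots,T_r$, where $T_i=\infty$ for a skipped update. Suppose that, in every interval of length $R$, its sensor generates an update at a fixed time that is never skipped and satisfies $\Pr\{T>a\}\le Ce^{-ca}$ for $a\ge R$. With $\alpha_0=2R$,

$$\mathbb E\Delta\le\alpha_r+\sum_{i=1}^r\alpha_{i-1}\Pr\{T_i>\alpha_i\}+\frac Cce^{-cR}.$$

*Proof.* Let $i$ be the largest index with $T_i\le\alpha_i$, or $0$ if there is none. Then $\min\{\Delta,\alpha_0\}\le\alpha_i$. Either $i=r$ or $T_{i+1}>\alpha_{i+1}$. This gives the first two terms.

If $\Delta>R+a$, every update of the sensor generated in $[\tau-R-a,\tau-a]$ has $T>a$. Integrating over $a\ge R$ bounds $\mathbb E(\Delta-2R)^+$ by the last term. ∎

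In this appendix, decision $j\ge0$ occurs at time $jb$ and belongs to DMU $j\bmod N$. Updates scheduled before time $0$ are omitted, which affects only finitely many decisions. We always have $R=\Theta(N)$. Put

$$a_i=b\,\lceil\ln_iN\cdot\ln_{i+1}N\rceil\quad(i\ge1),\qquad a_0=2R.$$

Since $\ln a_{i-1}\sim\ln_iN=o(a_i)$, we have

$$a_{i-1}e^{-ca_i}\to0\quad\text{for every fixed }i\ge 1\text{ and }c>0.\tag{6}$$

**Non-integer $b>1$.** Fix $g\in(f,1)$, $0<\theta<\gamma(b/g)$ and $\varepsilon>0$. Put

$$a^*=b\Big\lceil\frac{(1+\varepsilon)L}{b\theta}\Big\rceil.$$

Mark decision $j$ if $\lfloor(j+1)g\rfloor>\lfloor jg\rfloor$. Among any $r$ consecutive decisions, the number marked differs from $gr$ by less than $1$.

- An unmarked decision has updates with leads $a_1,\dots,a_{k+1}$.
- A marked decision has updates with leads $a_1,\dots,a_{k-1},a^*$.

Updates with lead $a^*$ form the high-priority class, and all others form the low-priority class.

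In an interval of length $u$, at most $gu/b+C$ high-priority updates arrive, and at most $(k+1-g)u/b+C$ updates arrive in total. Since $k+1-g<b$, Lemma 2(c) gives $\Pr\{T>a\}\le Ce^{-ca}$ for every update. It also gives $\Pr\{T>a^*\}\le Ce^{-(1+\varepsilon)L}$ for the high-priority class.

Apply Lemma 3 with $R=2P$, using (6) and $a_{k-1}=e^{L+o(L)}$. A marked decision has mean AuD at most $a^*+o(1)$. An unmarked one has mean AuD at most $a_{k+1}+o(1)=o(L)$. Hence

$$\bar\Delta\le(1+\varepsilon)gL/\theta+o(L).$$

Let $\varepsilon\downarrow0$, $\theta\uparrow\gamma(b/g)$ and $g\downarrow f$.

**Integer $b=k$.** If $k\ge2$, give every decision the leads $a_1,\dots,a_{k-1},a^*$, where $a^*$ is defined with $\theta<\gamma(k)$. Lead $a^*$ has the highest priority, lead $a_1$ has the lowest, and any other leads form a middle class. If $k=1$, use a single lead, redefined as $a_1=\lceil\sqrt N\rceil$.

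Exactly $k$ updates are due at each time $mk$, so the load is $1$. We skip a few of them. Write $j=qN+i$ with $0\le i<N$, and call decision $j$ *eligible* if $q+i$ is even. Any three consecutive decisions include an eligible one, and no DMU is eligible twice in succession.

Skip the last update of an eligible decision if more than $B$ updates are present just before it is due. Here $B=\lfloor\kappa a_1\rfloor$, for a small constant $\kappa>0$ chosen below.

*Frequency of skips.* Let $V_m$ be the workload just before time $mk$. Let $\chi_m$ indicate a skip at that time, and let $Y_m$ be the work admitted. Then $V_{m+1}=(V_m+Y_m-k)^+$. Given the past, $Y_m$ is a sum of $k-\chi_m$ fresh service times. Thus

$$\mathbb EV_{m+1}^2\le\mathbb EV_m^2-2\,\mathbb E[\chi_mV_m]+C .$$

When $\chi_m=1$, at least $B$ updates are waiting, and their service times are independent of the observed history. So $\mathbb E[\chi_mV_m]\ge B\,\mathbb E\chi_m$. Summing over $m$ shows that skips have frequency at most $C/B$.

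*Delays.* The classes above the lowest have load $(k-1)/k$, so Lemma 2(c) applies to them. Consider a lowest-class update admitted at time $mk$. Let $l\le m$ be the last index such that at most $B$ updates are present just before time $lk$.

If $T>a$, the server is busy throughout $(lk,mk+a)$, an interval of length $u=k(m-l)+a$. It can start only updates present or admitted during $[lk,mk]$, and later updates of higher priority. Every eligible update due in $(lk,mk]$ was skipped. So the number of starts is at most

$$B+C+\big(k-\tfrac13\big)(m-l)+\big(1-\tfrac1k\big)a\le B+C+\big(1-\tfrac1{3k}\big)u .$$

Apply Lemma 2(a) with a small $\theta$ and sum over $l$. This gives $\Pr\{T>a\}\le Ce^{CB-ca}$, with constants independent of $B$. For small enough $\kappa$, this is at most $Ce^{-ca/2}$ for all $a\ge a_1$.

Now apply Lemma 3 with $R=2P$. For $k=1$,

$$\bar\Delta\le a_1+CN/B+o(1)=O(\sqrt N).$$

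For $k\ge2$,

$$\bar\Delta\le a^*+Ca_{k-1}/B+o(1)=a^*+O(1).$$

Let $\varepsilon\downarrow0$ and $\theta\uparrow\gamma(k)$. As $f=1$, this is the required bound.

**The case $b<1$.** Fix $g\in(0,b)$. Select decision $j=qN+i$ if $\lfloor(q+i+1)g\rfloor>\lfloor(q+i)g\rfloor$. Give each selected decision one update with lead $a_1$, and use FCFS.

Any $r$ consecutive decisions contain at most $(g+1/N)r+2$ selected ones, so Lemma 2(c) applies for large $N$. By Lemma 3 with $R=\lceil1/g\rceil P$, a selected decision has mean AuD at most $a_1+o(1)$. A decision made $r$ periods after its DMU's last selected decision adds at most $rP$ to this.

Any $i$ consecutive decisions of one DMU contain $\lfloor ig\rfloor$ or $\lceil ig\rceil$ selected ones, with mean $ig$. So $r\ge i$ has frequency $(1-ig)^+$. Hence

$$\bar\Delta\le P\sum_{i\ge1}(1-ig)^++o(N).$$

Let $g\uparrow b$. ∎

### C. Proof of Theorem 2

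**Lower bound.** Assume $\bar\Delta\le CL$. Keep $M$, $d$, $g$ and the critical decisions from the proof of Proposition 1. Take $y=\Lambda'(\gamma(X))\le2$, and define $n$ and $s$ by (5).

Condition on the schedule, with generation times $t_1\le t_2\le\cdots$. Put

$$z_i=\max_{l\le i}(t_l-l),$$

which is nondecreasing in $i$. Let $i(j)$ be the first update of the deciding sensor generated in $(\tau_j-M,\tau_j]$, if there is one. These indices are distinct for distinct $j$. Call decision $j$ *rash* if $i=i(j)>n$ and

$$\tau_j-t_i\le s-n-(z_i-z_{i-n}).$$

For a rash decision, choose $l\le i-n$ attaining $z_{i-n}$. Since $t_i\le z_i+i$, we have

$$\tau_j\le t_l+(i-n-l)+s.$$

Update $i$ is delivered no earlier than $t_l+S_l+\dots+S_i$. It therefore misses $\tau_j$ whenever both

$$S_l+\dots+S_{i-n-1}\ge i-n-l\quad\text{and}\quad S_{i-n}+\dots+S_{i-1}>s .$$

These independent events have joint probability at least $\kappa_0\pi$. Here $\kappa_0=\inf_{r\ge0}\Pr\{\Sigma_r\ge r\}$, which is positive by the central limit theorem. By FCFS, a miss implies $\Delta_j\ge M$. Rash decisions thus have frequency at most $\bar\Delta/(\kappa_0\pi M)=o(1)$.

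Consider the critical decisions that are not rash and have $\Delta_j<M$ and $i(j)>n$. Their frequency is $g-o(1)$. For each of them, $i=i(j)$ is the only update delivered in the window, so

$$\Delta_j=\tau_j-t_i\ge s-n-(z_i-z_{i-n}).$$

If $m$ updates are generated by time $H$, the terms $z_i-z_{i-n}$ sum to at most $n(z_m-z_1)\le n(z_m+1)$.

Choose $l$ attaining $z_m$. Fewer than $l$ updates are delivered by time $t_l$. Thus (F2) gives

$$\mathbb E[D(H)\mid\text{schedule}]\le l+H-t_l+C_0=H-z_m+C_0 .$$

Averaging over decisions and schedules, and using (4), we get

$$\begin{aligned}\bar\Delta&\ge(g-o(1))(s-n)-n(b-d)\\&\ge n\big(f-g(2-y)-k\varepsilon-o(1)\big)\\&\ge n\big(y-x-k\varepsilon-o(1)\big).\end{aligned}$$

The last step uses $g\le1$, $y\le2$ and $f=2-x$.

Either $X=x$ or $y=2$. In both cases, (2) gives

$$\frac{y-x}{I(y)}=\frac{2-x}{(2-X)\gamma(X)} .$$

Let $N\to\infty$ and then $\varepsilon\to0$.

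**Upper bound.** Put $g=(2-x)/(2-X)\in(0,1]$, so that $k-1+2(1-g)+gX=b$. Fix $X'\in(1,X)$ and $0<\theta<\gamma(X')$. Choose $\varepsilon>0$ so small that $1+\varepsilon<X'$ and

$$(1+\varepsilon)\big(k-1+2(1-g)\big)+gX'<b.\tag{7}$$

Let $m=\lceil L^2\rceil$, $G=L^{3/2}$ and $a^*=(1+\varepsilon)L/\theta$. Divide each period into $\lceil N/m\rceil$ frames of equal length $F\sim bm$. A frame has the following three blocks, each followed by a guard interval of length $G$ without arrivals.

1. There are $(k-1)m$ updates, spaced by $1+\varepsilon$. For each $i<k$, they include one update for each of the $m$ decisions in the frame that lies $\lceil a_i/F\rceil$ frames later.
2. There are $m-\lceil gm\rceil$ decisions, spaced by $2(1+\varepsilon)$. Each has two updates within this block, with leads $G$ and $\sqrt L$.
3. There are $\lceil gm\rceil$ updates, spaced by $X'$. Each is followed by its decision after time $a^*$.

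By (7) and $G=o(m)$, the blocks and guards fit in a frame for large $N$. Assign $N$ of the decision positions in a period to the DMUs. Omit the other positions and their updates.

The leads supplied by block 1 lie in $[a_i,a_i+2F]$. They are asymptotic to $a_i$, so (6) holds for them.

An interval of length $u$ contains at most $u/(1+\varepsilon)+C$ arrivals. So every update has $\Pr\{T>a\}\le Ce^{-ca}$ by Lemma 2(c). In particular, block 3 begins with an empty system except with probability $Ce^{-cG}$. When it does, its delays are those of an initially empty queue with spacing $X'$. Its updates therefore satisfy

$$\Pr\{T>a^*\}\le Ce^{-cG}+Ce^{-\theta a^*}\le Ce^{-(1+\varepsilon)L}.$$

Lemma 3, with $R=P$, gives mean AuD at most $a^*+o(1)$ for decisions of block 3. It gives $\sqrt L+o(1)$ for those of block 2. Hence $\bar\Delta\le ga^*+o(L)$. Let $\varepsilon\downarrow0$, $\theta\uparrow\gamma(X')$ and $X'\uparrow X$. ∎

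### D. Proof of Theorem 3

**The case $\beta<1$.** Put $M_1=P$ and $M_{i+1}=\frac12\ln M_i$. Let $r$ be the last index with $M_r\ge2$. Then $r\ge\log^*N-O(1)$ and $\sum_{i\le r}M_i^{-1/2}=O(1)$.

Suppose that the deciding DMU has no delivery in $(\tau_j-M_i,\tau_j-M_{i+1}]$. By memorylessness, the conditional probability of no further delivery by $\tau_j$ is at least $e^{-M_{i+1}}=M_i^{-1/2}$. In that event $\Delta_j\ge M_i$. So this window is empty with frequency at most $\bar\Delta M_i^{-1/2}$.

The windows are disjoint, and there are at most $b$ deliveries per decision on average. Hence $b\ge r-C\bar\Delta$, which forces $\bar\Delta\to\infty$.

**The case $\beta>1$.** Fix $X_0\in(1,\beta)$ and put $\gamma_0=\gamma(X_0)$. Let $K=\lfloor b/X_0\rfloor$ and $X=b/K$. For large $N$, $X\in[X_0,2X_0]$.

Define $A_{i+1}=e^{\gamma_0A_i/2}$. Choose the constant $A_1$ so large that $A_{i+1}\ge2A_i$ and $A_i\ge2iX_0$ for all $i$. The first $r$ with $A_{r+1}\ge P$ satisfies $r\le\log^*N+O(1)\le K$.

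Place the decisions at the times $jb$, and give each the same $r$ leads. For $i=1,\dots,r$ in turn, choose the first multiple of $X$ that is at least $A_i$ and whose residue modulo $b$ is still unused. This lead is at most $A_i+iX\le2A_i$.

The arrivals then form a subset of the multiples of $X$. Comparison with the D/M/1 queue gives $\Pr\{T>a\}\le e^{-\gamma_0a}$. Apply Lemma 3 with $R=P$ and the leads in reverse order:

$$\bar\Delta\le2A_1+\sum_{i\le r}2A_{i+1}e^{-\gamma_0A_i}+o(1)=2A_1+\sum_{i\le r}\frac2{A_{i+1}}+o(1)=O(1).\qquad∎$$

### E. Proof of Theorem 4

**Part 1.** For $t\ge N$ and $u\le N$, property (F2) shows that the expected number of DMUs with age below $u$ is at most $u+C_0$. The expected sum of their ages is therefore at least $(N-C_0)^2/2$.

Without notice, the decisions of each DMU have constant intensity $1/P$ with respect to $\mathcal F_t$. The average AuD thus equals the average AoI, and

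$$\bar\Delta\ge\frac{(N-C_0)^2}{2N}.$$

For exponential service, (F2) holds with $C_0=0$.

**Lower bound in Part 2.** Write $\gamma=\gamma_{\rm P}$, and evaluate $\Lambda$ and $\Lambda'$ at $\gamma$. Strict convexity gives $e^\Lambda\Lambda'>b$. Put

$$v=\frac\eta{e^\Lambda\Lambda'/b-1},\qquad\alpha=\frac{ve^\Lambda}b,\qquad u=v\ln N,\qquad n=\lceil\alpha\ln N\rceil .$$

Then $(\eta+v)/\alpha=\Lambda'$ and $\alpha-v/b=v\gamma$.

Fix $t\ge N$. Call a DMU *stale* if it has no delivery in $(t-N/\ln N,t]$. By (F2) and Markov's inequality, with probability at least $1/2$, all but $3N/\ln N$ DMUs are stale.

On this event, let $J$ count the stale DMUs that decide in $(t+h,t+h+u]$. These decisions have not been announced at time $t$. Given $\mathcal F_t$, the variable $J$ is therefore binomial, with $N(1-o(1))$ trials and success probability $1-e^{-u/P}$. Stirling's formula gives

$$\Pr\{J=n+1\mid\mathcal F_t\}=N^{-(\alpha\ln(\alpha b/v)-\alpha+v/b)+o(1)}=N^{-(\alpha\Lambda-v\gamma)+o(1)} .$$

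Independently, by (1), the $n$ service times in (F1) sum to more than $h+u$ with probability

$$N^{-\alpha I(\Lambda')+o(1)}=N^{-(\gamma(\eta+v)-\alpha\Lambda)+o(1)} .$$

Both events therefore occur with probability $N^{-\eta\gamma+o(1)}$. When they do, one of the $n+1$ stale DMUs receives nothing in $(t,t+h+u]$, and decides with AuD at least $N/\ln N$.

So every interval of length $u$ after time $N+h$ carries expected total AuD at least $N^{1-\eta\gamma+o(1)}$. Since $u=O(\ln N)$, the lower bound follows.

**Lower bound in Part 3.** The fraction of Poisson decisions that are $(N/\ln N)$-isolated is $e^{-1/(b\ln N)}\to1$. Apply Proposition 1.

**Upper bounds in Parts 2 and 3.** Generate a high-priority update when each decision is announced. If $k\ge2$, add low-priority updates with leads $a_2,\dots,a_{k-1},KL$, where $K$ is a large constant. These leads are below $h$ for large $N$.

Also add a low-priority round-robin stream with spacing $1/\varepsilon$, where $k/b+\varepsilon<1$. This stream supplies the updates required in Lemma 3, with $R=N/\varepsilon$.

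By the Mecke formula [18], it suffices to bound the mean AuD of one decision added to the Poisson processes at a fixed time.

For the high-priority class, $A(t-m-1,t)$ is at most one plus a Poisson variable of mean $(m+1)/b$. For $0<\theta<\gamma_{\rm P}$, we have $(e^{\Lambda(\theta)}-1)/b<\theta$. Lemma 2(b) then gives

$$\Pr\{T>h\}\le Ce^{-\theta h}=CN^{-\eta\theta}.$$

For both classes together, the number of arrivals in an interval of length $w$ is at most $C+\varepsilon w$ plus $k$ possibly dependent Poisson variables of mean $w/b$. By Hölder's inequality,

$$\mathbb Ee^{\Lambda(\theta)A}\le C\exp\Big(w\Big[\varepsilon\Lambda(\theta)+\frac{e^{k\Lambda(\theta)}-1}b\Big]\Big).$$

As $\theta\downarrow0$, the bracket is $(\varepsilon+k/b+o(1))\theta$, which is eventually less than $\theta$. So every update has $\Pr\{T>a\}\le Ce^{-ca}$.

Take $K>2/c$. Lemma 3 and (6) now give

$$\bar\Delta\le O(L)+O(N^{1-\eta\theta})\qquad\text{for every }0<\theta<\gamma_{\rm P}.$$

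For Part 2, let $\theta\uparrow\gamma_{\rm P}$. For Part 3, choose $\theta\in(1/\eta,\gamma_{\rm P})$. ∎
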